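\documentclass[aps,prl,reprint,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Exponential Training Time of Randomly Initialized qMPS-Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum matrix product state (qMPS) classifier with Haar-random gates is known to be exponentially insensitive to its first input qubit. This concerns the initialization only. It does not bound the training time, because the gates near the readout receive gradients of order one. We prove that the insensitivity survives training. On the first-qubit trigger dataset with $L$ inputs and two-qubit gates, gradient flow on the log-likelihood, focal or square loss leaves the two classes indistinguishable, on all inputs at once, until time $e^{(13/6-\epsilon)L}$, except with exponentially small probability. Almost all gates stay frozen until then, and the exponent $13/6$ of this freezing time is optimal. For every fixed number of memory qubits the training time exceeds $4^L$. The lower bound extends to gradient descent and to stochastic gradient descent with small square-summable steps.
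\end{abstract}

\maketitle

\textit{Introduction.---}
Quantum matrix product state (qMPS) classifiers read their input one qubit at a time and keep a small quantum memory~\cite{Huggins}. They need few qubits, but they can be hard to train. This has motivated schemes that start from a classical tensor network and gradually remove postselection~\cite{Murota}, or that keep a controlled amount of it~\cite{Jaeger}. The theoretical case for the former is Theorem~1 of Murota~\cite{Murota}. It considers Haar-random two-qubit gates and two fixed inputs of length $L$ that differ in the first bit. The difference of the two output states, and its gradient, then have mean square $O((2/5)^L)$.

Related results also describe circuits whose gates are not being trained. For a local cost on an MPS, the gradient variance decays with the distance between the gate and the observable~\cite{Liu,Cervero,Barthel}. Similar decay has recently been derived for quantum reservoirs~\cite{Xiong} and for quantum recurrent networks without parameter sharing~\cite{Xing}. Memory loss for stationary products of random channels is treated in Refs.~\cite{Movassagh,Pathirana}.

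These results do not bound the training time. The loss of a qMPS-classifier has no barren plateau in the usual sense~\cite{McClean}: the last gates have gradients of order one and move immediately. Their motion could improve the memory of the circuit, which would expose earlier gates to larger gradients, and so on down the chain. Ref.~\cite{Murota} passes from initialization to training by assuming that the label-independent part of the loss, which drives this motion, does not help. Exponential training times are known for classical deep linear networks~\cite{Shamir,Hu} and linear recurrent networks~\cite{Li}, but those arguments start from a point where the whole gradient is small.

In this work we show that no such cascade occurs. This extends Murota's theorem from time zero to an exponentially long trajectory, from one input to all inputs, and from one memory qubit to any fixed number. For two-qubit gates we also obtain the optimal decay rate and the optimal exponent of the freezing time. To our knowledge, these are the first bounds that follow a qMPS-classifier through training.

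\textit{Preliminaries.---}
The memory consists of $q$ qubits, so the bond dimension is $\chi=2^q$. Put $n=L-1$ and write an input as $\vec x=(x_1,z)$ with $z\in\{0,1\}^n$. The memory starts in $\rho_0=\proj{x_10\cdots0}$. The gate $U_k\in U(2\chi)$ couples it to the bit $z_k$, and one qubit is then discarded:
\begin{equation}
\begin{gathered}
\rho_k=\Phi_k^{z_k}(\rho_{k-1}),\\
\Phi_k^b(X)=\Tr_2\bigl[U_k(X\otimes\proj b)U_k^\dagger\bigr].
\end{gathered}
\end{equation}
The output is $f(\vec x)=\Tr[Z\rho_n]=P(0|\vec x)-P(1|\vec x)$, where $Z$ is $\sigma_z$ on the first memory qubit. For $\chi=2$ this is the postselection-free classifier of Ref.~\cite{Murota}, up to a fixed SWAP in each gate that affects neither the Haar measure nor the training.

\begin{definition}[First-Qubit Trigger Dataset~\cite{Murota}]
The dataset contains every $\vec x\in\{0,1\}^L$, with label $y=(-1)^{x_1}$. We write $\av{\cdot}$ for the average over it, and $\Delta\rho(z)=\rho_n(0,z)-\rho_n(1,z)$.
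\end{definition}

\begin{definition}[Admissible Loss]
The loss $\cL=\av{\ell(yf)}$ is admissible if $\ell\in C^2(-1,1)$, $\ell'(0)<0$, and for some $\mu>0$
\begin{equation}
u\,[\ell'(u)-\ell'(0)]\ge\mu u^2\qquad(|u|<1).
\end{equation}
\end{definition}

Every convex $\ell\in C^2$ with $\ell'(0)<0<\ell''(0)$ is admissible. This includes the square loss and both losses used for qMPS-classifiers in Ref.~\cite{Murota}: the negative log-likelihood $-\log\frac{1+u}2$ and the focal loss. A fair coin has loss $\ell(0)$, while the choice $U_k=I$ classifies the dataset perfectly.

For anti-Hermitian $K$ with $\|K\|_F=1$, let $\partial_{k,K}$ be the derivative along $U_ke^{sK}$ at $s=0$. The gradient $\nabla_k$ is the anti-Hermitian matrix representing these derivatives in the inner product $(K,K')=\Tr K^\dagger K'$. The initial gates are independent and Haar-random, and gradient flow is
\begin{equation}\label{eq:flow}
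\dot U_k=-U_k\nabla_k\cL,\qquad k=1,\dots,n.
\end{equation}

\textit{Exponential Indistinguishability Throughout Training.---}
We now state the results. All proofs are in the Supplemental Material.

Let $\cV$ be the space of traceless Hermitian operators on the memory. For a map on $\cV$, let $\|\cdot\|$ be the norm induced by the trace norm. With $T_k=\frac12(\Phi_k^0+\Phi_k^1)$, the decay rates are two Lyapunov exponents~\cite{FK} of Haar-random gates,
\begin{equation}
\begin{aligned}
\beta&=-\lim_{m\to\infty}\tfrac1m\E\log\|\Phi_m^0\cdots\Phi_1^0\|,\\
\gamma&=-\lim_{m\to\infty}\tfrac1m\E\log\|T_m\cdots T_1\|.
\end{aligned}
\end{equation}

\begin{lemma}[Values of the Exponents]\label{lem:exp}
Both exponents are finite, and
\begin{equation}
e^{2\beta}\ge\frac{4\chi^2-1}{2\chi^2-2}>2,\qquad
e^{2\gamma}\ge\frac{4\chi^2-1}{\chi^2-1}>4.
\end{equation}
For $\chi=2$ we have $\beta=7/12$ and $\gamma=13/12$. In that case, at initialization, $\frac12\|\Delta\rho(z)\|_1$ is distributed as a product of $n$ independent $\mathrm{Beta}(3,2)$ variables.
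\end{lemma}

\begin{theorem}[\textbf{Indistinguishability along the Gradient Flow}]\label{thm:flow}
Fix $\chi$, an admissible loss and $\epsilon>0$. There is $c>0$ such that, for all large $L$ and any $z^\circ\in\{0,1\}^n$, the following holds with probability at least $1-e^{-cL}$. At all times
\begin{equation}
0\le t\le t_*:=e^{(2\gamma-\epsilon)L},
\end{equation}
\begin{itemize}
\item[(i)] $\|U_k(t)-U_k(0)\|_F\le e^{-cL}$ for all $k\le(1-\epsilon)L$;
\item[(ii)] $\|\Delta\rho(z)\|_1$ and $\|\partial_{k,K}\Delta\rho(z)\|_1$ are at most $e^{-cL}$ for all $z,k,K$, and at most $e^{-(\beta-\epsilon)L}$ when $z=z^\circ$;
\item[(iii)] $\cL\ge\ell(0)-e^{-(2\gamma-\epsilon)L}$.
\end{itemize}
\end{theorem}

By (ii), any decision rule that uses $S$ copies of the output state has accuracy at most $\frac12+Se^{-cL}$ until time $t_*$. For two-qubit gates the base of $t_*$ approaches $e^{13/6}\approx8.73$. The flow uses exact gradients, so the obstruction is not caused by shot noise in training.

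The theorem of Ref.~\cite{Murota} corresponds to (ii) with $t=0$, $z=z^\circ$ and $\chi=2$, except that we differentiate along the unitary group. Even there the rate improves, from $(2/5)^{L/2}\approx e^{-0.458L}$ to $e^{-7L/12}\approx e^{-0.583L}$. This rate is exact by Lemma~\ref{lem:exp} and the law of large numbers. The exponent $2\gamma$ is also optimal in (i) and (iii).

\begin{theorem}[\textbf{Optimality of the Exponent $13/6$}]\label{thm:sharp}
Let $\chi=2$ and fix an admissible loss. There are $p_0,\delta_0>0$ such that, for every $\epsilon>0$ and all large $L$, both of the following hold with probability at least $p_0$:
\begin{itemize}
\item[(a)] $\cL\le\ell(0)-e^{-(13/6+\epsilon)L}$ at all times $t\ge L^2$;
\item[(b)] $\|U_k(t)-U_k(0)\|_F\ge\delta_0$ for some $k\le n/2$ and some $t\le e^{(13/6+\epsilon)L}$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:sharp} identifies when the bulk of the circuit starts to move. It does not assert that a good classifier is reached at that time.

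We next consider the discrete updates $U_k\leftarrow U_k\exp(-\eta_tG_{k,t})$. Here $G_{k,t}$ is the gradient of the mean loss on $B_t$ fresh independent samples, and $B_t=\infty$ denotes the full gradient. The sequences $\eta_t>0$ and $B_t$ are deterministic.

\begin{theorem}[\textbf{Gradient Descent and Stochastic Gradient Descent}]\label{thm:sgd}
Fix $\chi$, an admissible loss and $p>0$. There is $\eta_*>0$, independent of $L$, with the following property. Suppose that
\begin{equation}
\sup_t\eta_t\le\eta_*,\qquad\sum_t\eta_t^2/B_t\le\eta_*.
\end{equation}
For every $\epsilon>0$ there is $c>0$ such that, for all large $L$ and any $z^\circ$, with probability at least $1-p$, statements (i)--(iii) hold at every step $t$ with $\sum_{s<t}\eta_s\le t_*$.
\end{theorem}

This covers full-batch descent with a small constant step. It also covers single-sample descent with $\eta_t=\eta(t+1)^{-\alpha}$, for $\frac12<\alpha\le1$ and small $\eta$.

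\textit{Framework.---}
The proofs rest on two observations. The first concerns the last gate. Split the observable $O=U_n^\dagger(Z\otimes I)U_n$ into parts $O_d$ and $O_o$ that are diagonal and off-diagonal in the last input bit. The function
\begin{equation}\label{eq:H}
H=-\log|\det O_o|\ge0
\end{equation}
satisfies, for every input,
\begin{equation}\label{eq:euler}
\bigl(\nabla_nH,\nabla_nf(\vec x)\bigr)=4f(\vec x).
\end{equation}
This is an analogue on the unitary group of Euler's identity for homogeneous networks, which underlies their balancedness laws~\cite{Du}. (Conservation laws for parameterized circuits are studied in Ref.~\cite{Cons}.) As long as the output is nearly uncorrelated with the label, Eq.~\eqref{eq:euler} gives $\int\av{f^2}\,dt=O(1+H(0))$, even over an exponentially long time.

This bound alone is not enough, since the obvious estimate for the speed of a gate is $\av{f^2}^{1/2}$, whose integral it does not control. The second observation removes the square root. A random circuit contains a positive density of short blocks that damp their incoming state and produce an informationally complete family of outgoing states. If $f$ is small, the observable seen from such a block must be small too. Every gate in or before the block therefore has speed $O(\av{f^2})$, apart from an exponentially small label term, and each further block on the way to the readout halves this bound. As a result, training can destroy only $O(1+H(0))$ of the $\Omega(L)$ blocks.

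\textit{Conclusion.---}
We have proved that gradient flow and (stochastic) gradient descent need exponential time to train a Haar-initialized qMPS-classifier on the first-qubit trigger dataset, although the loss has gradients of order one. For these optimizers, this establishes the hardness of training from scratch that motivates adiabatic encoding~\cite{Murota}.

Our theorems do not cover adaptive optimizers such as Adam, gradients with shot noise, or stochastic descent with both step and batch size held constant. We also leave open whether Theorem~\ref{thm:sharp} holds with probability tending to one, and whether adiabatic encoding converges in polynomial time.

\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplemental Material}

\subsection{Conventions}

Constants $C$ depend only on $\chi$ and $\ell$. Constants $c>0$ may also depend on $\epsilon$. Both may change from line to line. Distances between gates and norms of gradients are Frobenius norms.

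We use three elementary facts about a Hermitian operator $X$. A channel does not increase $\|X\|_1$. Moving $U_k$ by a distance $d$ changes $\Phi_k^b(X)$ by at most $2d\|X\|_1$ in trace norm. The derivative $\partial_{k,K}\Phi_k^b(X)$ lies in $\cV$ and has trace norm at most $2\|X\|_1$.

We also use the following case of the Jacobi law~\cite{Collins}.
\begin{itemize}
\item[(J)] A principal $\chi\times\chi$ corner of a uniformly random rank-$\chi$ projector on $\mathbb C^{2\chi}$ is distributed according to normalized Lebesgue measure on the Hermitian matrices between $0$ and $I$. In particular, its eigenvalues have a bounded joint density on $[0,1]^\chi$.
\end{itemize}

Put $u=yf$, $a=-\ell'(0)>0$ and $r(u)=\ell'(u)-\ell'(0)$, and define
\begin{equation}
M=\av u,\qquad F=\av{f^2}^{1/2},\qquad D=\av{u\,r(u)},\qquad R_k=\av{r(u)\,y\,\nabla_kf}.
\end{equation}
These definitions and admissibility give
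\begin{equation}\label{eq:basic}
\nabla_k\cL=-a\nabla_kM+R_k,\qquad D\ge\mu F^2,\qquad \cL-\ell(0)\ge-aM+\tfrac\mu2F^2.
\end{equation}
Treating $|u|\le\frac12$ and $|u|>\frac12$ separately, we also have
\begin{equation}\label{eq:r}
|r(u)|\le C|u|+2u\,r(u).
\end{equation}
Finally, let $X_j=\av{y\rho_j}$. Then $X_0\in\cV$, $\|X_0\|_1=1$ and $X_j=T_j\cdots T_1X_0$.

\subsection{Proof of Lemma 1: Values of the Exponents}

The limits exist by subadditivity. The determinant of $T_1$ on $\cV$ is a real-analytic function of $U_1$ that equals $1$ at $U_1=I$, so the logarithm of its modulus is integrable. Hence $\gamma<\infty$, and likewise $\beta<\infty$.

The lower bounds follow from a standard second-moment calculation (cf.~\cite{Barthel,Murota}). Let $Y$ be traceless and Hermitian on $\mathbb C^{2\chi}$. By Schur's lemma, the covariance of $UYU^\dagger$ is isotropic on the $(4\chi^2-1)$-dimensional space of such operators. On that space $\Tr_2$ is, up to an isometry, $\sqrt2$ times an orthogonal projection of rank $\chi^2-1$. Therefore
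\begin{equation}
\E\|\Tr_2UYU^\dagger\|_F^2=\frac{2(\chi^2-1)}{4\chi^2-1}\|Y\|_F^2.
\end{equation}
Take $Y=X\otimes\omega$ with $X\in\cV$, where $\omega=\proj b$ for $\Phi^b_k$ and $\omega=I/2$ for $T_k$. Iterating, summing over a basis of $\cV$ and applying Jensen's inequality gives both bounds.

For $\chi=2$ we use rotation invariance, as in Ref.~\cite{CN}. Identify $\vec v\cdot\vec\sigma\in\cV$ with $\vec v\in\mathbb R^3$, so that the trace norm is $2|\vec v|$. By invariance of the Haar measure, the image $\vec w$ of a unit vector $\vec v$ under one step is isotropic, and its law does not depend on $\vec v$. Taking $\vec v\cdot\vec\sigma=\sigma_z$ gives
\[
w_3=\Tr[\Pi(\sigma_z\otimes\omega)],\qquad\Pi=U^\dagger(\proj0\otimes I)U.
\]
Write a $2\times2$ corner of $\Pi$ as $\frac12[(1+g_0)I+\vec g\cdot\vec\sigma]$. By (J), the pair $(g_0,\vec g)$ is uniform on the set $|g_0|+|\vec g|\le1$. Recall that if a component of an isotropic vector in $\mathbb R^3$ has density $\pi$, then its length has density $-2s\pi'(s)$. In particular, one component determines the law.

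For $\omega=\proj b$, the corner on $|0b\rangle,|1b\rangle$ gives $w_3=g_3$. So $\vec w$ has the law of $\vec g$, and $|\vec w|$ has density $12s^2(1-s)$. This is $\mathrm{Beta}(3,2)$, with mean logarithm $-\frac13-\frac14=-\frac7{12}$.

For $\omega=I/2$, the corner on $|00\rangle,|01\rangle$ gives $w_3=g_0$, with density $2(1-|s|)^3$. So $|\vec w|$ has density $12s(1-s)^2$. This is $\mathrm{Beta}(2,3)$, with mean logarithm $-\frac12-\frac13-\frac14=-\frac{13}{12}$.

Successive contraction factors of a fixed vector are independent, because their conditional law does not depend on the incoming direction. This proves the product formula. Now let $B$ be a product of either type and $\vec e$ its top right singular vector, so that $|B\vec v|\ge\|B\|\,|\vec e\cdot\vec v|$. By right rotation invariance we may take $\vec v$ uniform on the sphere, which makes $|\vec e\cdot\vec v|$ uniform on $[0,1]$. Hence, for every unit vector $\vec v$,
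\begin{equation}\label{eq:ratio}
0\le\E\log\frac{\|B\|}{|B\vec v|}\le1,\qquad\E\Bigl(\frac{\|B\|}{|B\vec v|}\Bigr)^{1/2}\le2.
\end{equation}
The first bound gives $\beta=7/12$ and $\gamma=13/12$. \qed

\subsection{Proof of Theorem 1: Indistinguishability along the Gradient Flow}

We may assume $\epsilon<\min(\beta,\gamma,1)$.

\medskip\noindent\textbf{The identity at the last gate.}

\begin{lemma}\label{lem:H}
The function $H$ of Eq.~\eqref{eq:H} is nonnegative, and $\E e^{H/2}<\infty$ under the Haar measure. Where $H<\infty$, we have $|f|\le\|O_d\|_\infty<1$ and $\nabla_nH=2O_o^{-1}O_d$, and Eq.~\eqref{eq:euler} holds. Consequently
\begin{equation}\label{eq:HL}
(\nabla_nH,\nabla_n\cL)=4\av{u\,\ell'(u)}=4(D-aM).
\end{equation}
\end{lemma}

\begin{proof}
The diagonal and off-diagonal parts of $O^2=I$ read
\[
O_d^2+O_o^2=I,\qquad O_dO_o+O_oO_d=0.
\]
So $H\ge0$, and $\|O_d\|_\infty<1$ when $O_o$ is invertible. The last input is a basis state, so
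\begin{equation}\label{eq:fOd}
f(\vec x)=\Tr\bigl[O_d(\rho_{n-1}\otimes\proj{z_n})\bigr].
\end{equation}
Along $U_ne^{sK}$, the derivative of $O$ is $[O,K]$. Since $O_o^{-1}$ is off-diagonal and anticommutes with $O_d$,
\[
\partial_{n,K}H=-\Tr\bigl(O_o^{-1}[O,K]\bigr)=-\Tr\bigl([O_o^{-1},O_d]K\bigr)=-\Tr\bigl(2O_o^{-1}O_dK\bigr).
\]
The matrix $K_0=2O_o^{-1}O_d$ is anti-Hermitian, so it equals $\nabla_nH$. It is also off-diagonal, so the diagonal part of $[O,K_0]$ is $[O_o,K_0]=4O_d$. By Eq.~\eqref{eq:fOd}, the derivative of $f$ in the direction $K_0$ is $4f$. This proves Eqs.~\eqref{eq:euler} and~\eqref{eq:HL}.

Let $\lambda_i$ be the eigenvalues of one diagonal block of the projector $(I+O)/2$. From $O_o^2=I-O_d^2$ we get $|\det O_o|=\prod_i4\lambda_i(1-\lambda_i)$. Now (J) gives $\E e^{H/2}<\infty$.
\end{proof}

Along the flow, $\dot H=-4(D-aM)\le4a$. On bounded time intervals the trajectory therefore stays in a compact set on which $|f|<1$. So Eq.~\eqref{eq:flow} almost surely has a unique solution for all $t\ge0$, even if $\ell$ is singular at $\pm1$.

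\medskip\noindent\textbf{Blocks that damp the gradient.}

\begin{lemma}\label{lem:block}
There are $3q$ reference gates and constants $\delta,\kappa>0$ with the following property. Suppose $3q$ consecutive gates are each within $2\delta$ of the corresponding reference gate, and let $\Psi^w$ be their channel on input bits $w\in\{0,1\}^{3q}$. Then $\|\Psi^w\|\le\frac12$ on $\cV$ for every $w$. Moreover, for every state $\rho$ and Hermitian $A$,
\begin{equation}\label{eq:frame}
2^{-3q}\sum_w\bigl(\Tr[A\Psi^w(\rho)]\bigr)^2\ge\kappa\|A\|_\infty^2.
\end{equation}
\end{lemma}

\begin{proof}
Use three reference gates for each memory qubit: a SWAP with the input, a Hadamard gate controlled by the next input, and the gate $\mathrm{diag}(1,i)$ controlled by the input after that. The resulting channel vanishes on $\cV$. Its outputs run through all products of Pauli eigenstates, which span the Hermitian matrices. So Eq.~\eqref{eq:frame} holds at the reference gates with some constant, which we call $4\kappa$. The allowed perturbation changes $\Psi^w(X)$ by at most $12q\delta\|X\|_1$. It suffices to take $12q\delta\le\min(\frac12,\sqrt\kappa)$.
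\end{proof}

Divide the gates $1,\dots,n-1$ into blocks of length $3q$, starting from gate $n-1$ and ignoring any remainder. A block is \emph{good} in a given configuration if it satisfies the hypothesis of Lemma~\ref{lem:block}. Let $N_k$ be the number of good blocks whose last gate has index at least $k$.

\begin{lemma}\label{lem:grad}
Consider any configuration with $H<\infty$, and any $k$ with $N_k\ge1$. Then
\begin{equation}\label{eq:R}
\|R_k\|\le C2^{-N_k}D,\qquad\av{\|\nabla_kf\|^2}\le C4^{-N_k}D.
\end{equation}
Suppose also that some good block lies after gate $m$, and that
\begin{equation}\label{eq:zeta}
\|T_m\cdots T_1\|\le\zeta,\qquad\|\partial_{i,K}(T_m\cdots T_1)\|\le\zeta\quad\text{for all }i\le m\text{ and all }K.
\end{equation}
Then $|M|\le C\zeta F$, $\|\nabla_nM\|\le2\zeta$, and
\begin{equation}\label{eq:speed}
\|\nabla_k\cL\|\le C\bigl(2^{-N_k}D+\zeta\sqrt D\bigr).
\end{equation}
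\end{lemma}

\begin{proof}
Let $j\ge k$ be the last gate of the last good block. Write $f=\Tr[A\rho_j]$, where $A$ is the observable $Z$ pulled back through the gates after $j$. It depends on the input only through $z_{j+1},\dots,z_n$, and $\|A\|_\infty\le1$. Neither $A$ nor the state entering the block depends on the bits read by the block. Averaging over these bits first, Eq.~\eqref{eq:frame} gives
\begin{equation}\label{eq:A}
\av{\|A\|_\infty^2}\le F^2/\kappa\le CD.
\end{equation}
The operator $\partial_{k,K}\rho_k\in\cV$ passes through at least $N_k-1$ complete good blocks on its way to position $j$. Hence $\|\nabla_kf\|\le4\cdot2^{-N_k}\|A\|_\infty$ for every input, which gives the second bound in Eq.~\eqref{eq:R}. By Eq.~\eqref{eq:r} and the Cauchy--Schwarz inequality,
\[
\|R_k\|\le4\cdot2^{-N_k}\bigl(C\av{|f|\,\|A\|_\infty}+2D\bigr)\le C2^{-N_k}D.
\]
The input bits are independent, so $M=\Tr[\av AX_j]$, and $\|\av A\|_\infty\le CF$ by Eq.~\eqref{eq:A}. Under Eq.~\eqref{eq:zeta}, $\|X_j\|_1\le\zeta$ and $\|\partial_{k,K}X_j\|_1\le2\zeta$. So $|M|$ and $\|\nabla_kM\|$ are at most $C\zeta F$, and Eq.~\eqref{eq:basic} gives Eq.~\eqref{eq:speed}. Finally, $\|\nabla_nM\|\le2\|X_{n-1}\|_1\le2\zeta$.
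\end{proof}

\noindent\textbf{Stability of the decay rates.}
The next lemma is a quantitative form of the usual upper semicontinuity of a top Lyapunov exponent.

\begin{lemma}\label{lem:stable}
There are $\epsilon'\in(0,\epsilon)$ and $\delta_1,c>0$ such that the following holds for large $L$, with $m=\lceil(1-\epsilon')n\rceil$ and $\zeta=e^{-(\gamma-\epsilon/4)L}$. With probability at least $1-e^{-cL}$, Eq.~\eqref{eq:zeta} holds in every configuration whose first $m$ gates are within $\delta_1$ of their initial values. For each fixed $z$, the same is true of $\Phi_m^{z_m}\cdots\Phi_1^{z_1}$, with $\beta$ in place of $\gamma$.
\end{lemma}

\begin{proof}
Choose $\nu$ with $\E\log\|T_\nu\cdots T_1\|<-(\gamma-\epsilon/16)\nu$. For small $\delta_1$, monotone convergence gives the same inequality for the mean of the bounded variable $W=\log(\|T_\nu\cdots T_1\|+2\nu\delta_1)$. Split the first $m$ gates into segments of length $\nu$ and a shorter remainder. Let $W_i$ be the value of $W$ on the $i$th segment at initialization. By Hoeffding's inequality, $\sum_iW_i\le-(\gamma-\epsilon/8)m$ with probability at least $1-e^{-cL}$.

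After any allowed perturbation, the $i$th segment has norm at most $e^{W_i}$. A differentiated segment has norm at most $2$, which costs only a constant factor because $W$ is bounded. Taking $\epsilon'<\epsilon/(16\gamma)$ gives Eq.~\eqref{eq:zeta}. The channels $\Phi_k^0$ and $\Phi_k^1$ have the same law, so the argument also applies to a fixed $z$. We use the smaller of the two resulting values of $\epsilon'$ and of $\delta_1$.
\end{proof}

\noindent\textbf{Counting the blocks destroyed by training.}
Call a block \emph{seeded} if its initial gates are each within $\delta$ of the reference gates. Blocks are seeded independently, with a fixed positive probability. A seeded block is \emph{intact} until one of its gates first reaches distance $\delta$ from its initial value, and \emph{broken} from then on. Intact blocks are good.

Let $\mathcal G$ be the event that the conclusions of Lemma~\ref{lem:stable} hold with $z=z^\circ$ and that at least $2c_1L$ seeded blocks lie after gate $m$. It depends only on the first $n-1$ initial gates. For small $c_1>0$, Hoeffding's inequality gives $\Pr(\mathcal G)\ge1-e^{-cL}$. We work on $\mathcal G$ and assume $H(0)\le c_2L$, where $c_2>0$ is chosen below. By Lemma~\ref{lem:H}, this assumption fails with exponentially small probability.

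Let $\tau$ be the supremum of the times $t\le t_*$ such that, throughout $[0,t]$, the first $m$ gates are within $\delta_1$ of their initial values and at most $c_1L$ blocks are broken. Before $\tau$, all of Lemma~\ref{lem:grad} applies. By Eq.~\eqref{eq:HL},
\begin{equation}\label{eq:Hdot}
\dot H=-4(D-aM)\le-4D+C\zeta\sqrt D\le-2D+C\zeta^2.
\end{equation}
Since $H\ge0$, for $t\le\tau$ we obtain
\begin{equation}\label{eq:budget}
\int_0^tD\le\tfrac12H(0)+C\zeta^2t,\qquad\int_0^t\zeta\sqrt D\le\Bigl(\zeta^2t\int_0^tD\Bigr)^{1/2}.
\end{equation}

At any moment, the gates of the $i$th intact block, counted from the readout, have $N_k\ge i$. Summing Eq.~\eqref{eq:speed} over $i$, the total speed of all gates in intact blocks is at most $C(D+L\zeta\sqrt D)$. A block can break only after its gates have travelled a total length of at least $\delta$ while it was intact. Thus, for $t\le\tau$,
\begin{equation}\label{eq:broken}
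\#\{\text{blocks broken by time }t\}\le C\int_0^t\bigl(D+L\zeta\sqrt D\bigr).
\end{equation}
We have $\zeta^2t_*=e^{-\epsilon L/2}$. By Eq.~\eqref{eq:budget}, the right side of Eq.~\eqref{eq:broken} is at most $C(1+H(0))$ for large $L$. This is less than $c_1L/2$ if $c_2$ is small.

Each gate $k\le m$ has $N_k\ge c_1L$ before $\tau$. By Eqs.~\eqref{eq:speed} and~\eqref{eq:budget}, its path length up to $\tau$ is at most
\[
C\bigl(2^{-c_1L}+e^{-\epsilon L/4}\bigr)(1+H(0))\le e^{-cL}<\delta_1.
\]
If $\tau<t_*$, both conditions defining $\tau$ would persist beyond $\tau$ by continuity. Hence $\tau=t_*$, and (i) follows.

For every $z$, the traceless difference of the two initial states passes through at least $c_1L$ good blocks. A derivative affects at most one of them. This gives the first part of (ii). The second part follows from Lemma~\ref{lem:stable}, which bounds both quantities by $4e^{-(\beta-\epsilon/4)L}$. Finally, Eq.~\eqref{eq:basic} gives
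\[
\cL-\ell(0)\ge-C\zeta F+\tfrac\mu2F^2\ge-C\zeta^2,
\]
which implies (iii). \qed

\subsection{Proof of Theorem 2: Optimality of the Exponent $13/6$}

Here $\chi=2$ and $\gamma=13/12$. We first show that the early phase of training preserves the signal $X_{n-1}$. We then show that the last gate converts this signal into a decrease of the loss, which eventually forces the bulk to move.

Take $\mathcal G$ and $\zeta$ from the preceding proof, with the value of $\epsilon$ there set to $\frac12$. Thus $\zeta\le e^{-0.9L}$. Let $\theta>0$ be a small constant depending only on $\ell$.

\medskip\noindent\textbf{The initial event.}
Let $\mathcal E_1$ be the event that the block ending at gate $n-1$ is seeded and that $\|X_1(0)\|_1\le\frac12$. For large $L$, its probability is a constant $p_1>0$.

As a measurable function of the first $n-1$ initial gates, choose a unit vector $\vec v$ orthogonal to the Bloch vector of $X_{n-1}(0)$, and a unitary $U^\circ$ with
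\[
O^\circ:=U^{\circ\dagger}(Z\otimes I)U^\circ=(\vec v\cdot\vec\sigma)\otimes\sigma_x.
\]
Let $\mathcal E_2$ be the event $\|U_n(0)-U^\circ\|_F\le\theta$. Given the other gates, its probability is the Haar measure $p_2>0$ of a ball of radius $\theta$.

On $\mathcal G\cap\mathcal E_1\cap\mathcal E_2$ we initially have $\|O_d\|_\infty\le2\theta$. Hence $H(0)\le C\theta^2$ and, for large $L$, $\cL(0)-\ell(0)\le C\theta^2$. By Eqs.~\eqref{eq:budget} and~\eqref{eq:broken}, no block breaks up to time $t_0=L^2$ if $\theta$ is small. Let $S_k$ be the number of seeded blocks whose last gate has index at least $k$. Then $N_k\ge S_k\ge1$ for every $k\le n-1$. By Eq.~\eqref{eq:speed}, gate $k$ moves on $[0,t_0]$ by at most
\begin{equation}
d_k:=C\theta^2\bigl(2^{-S_k}+e^{-L/2}\bigr).
\end{equation}

\medskip\noindent\textbf{The signal survives.}
For $1\le k\le j\le n-1$, define at initialization
\[
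\Gamma_{kj}=\|T_j\cdots T_{k+1}\|\,\frac{\|X_{k-1}\|_1}{\|X_j\|_1},\qquad\Sigma=\sum_{k\le j\le n-1}2d_k\Gamma_{kj}.
\]
The expectations below are unconditional. The ratio $\|X_k\|_1/\|X_{k-1}\|_1$ is $\mathrm{Beta}(2,3)$, and $T_j\cdots T_{k+1}$ is independent of the first $k$ gates. So Eq.~\eqref{eq:ratio} gives $\E\Gamma_{kj}^{1/2}\le C$. Since $S_k$ is binomial, $\E d_k^{1/2}\le C\theta e^{-(n-k)/C}$. Subadditivity of $x^{1/4}$ and the Cauchy--Schwarz inequality give
\[
\E\Sigma^{1/4}\le C\sum_k(n-k)\bigl(\E d_k^{1/2}\bigr)^{1/2}\le C\theta^{1/2}.
\]
For small $\theta$, therefore, $\Pr(\Sigma>\frac1{10})\le p_1/4$.

With probability tending to one, the law of large numbers also gives
\[
\xi:=\|X_{n-1}(0)\|_1\ge e^{-(\gamma+\epsilon/8)L},
\]
and at least $cL$ seeded blocks lie among the gates $k\le n/2$. These events and $\Sigma$ depend only on the first $n-1$ gates. So they hold together with $\Sigma\le\frac1{10}$, $\mathcal G$, $\mathcal E_1$ and $\mathcal E_2$ with probability at least $p_0:=p_1p_2/2$. We work on this intersection from now on.

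For $t\le t_0$, use the telescoping identity
\[
X_j(t)-X_j(0)=\sum_{k\le j}T_j(0)\cdots T_{k+1}(0)\,[T_k(t)-T_k(0)]\,X_{k-1}(t).
\]
It shows that the relative errors $e_j=\|X_j(t)-X_j(0)\|_1/\|X_j(0)\|_1$ satisfy $e_j\le\Sigma\,(1+\max_{i<j}e_i)$. Since $e_0=0$, induction gives
\begin{equation}\label{eq:survive}
\|X_{n-1}(t)-X_{n-1}(0)\|_1\le\xi/9\qquad(t\le t_0).
\end{equation}

\medskip\noindent\textbf{The loss falls below $\ell(0)$.}
Admissibility implies $\ell''(0)\ge\mu$. Fix $\theta_1\le\frac1{10}$, independent of $\theta$, such that $\ell''\ge\mu/2$ on $[-2\theta_1,2\theta_1]$. Consider times $t\le t_0$ up to which $U_n$ has stayed within $\theta_1$ of $U^\circ$, and put $g=\|\nabla_n\cL\|$. At such times $|f|\le\|O_d\|_\infty\le2\theta_1$.

The last good block ends at gate $n-1$, so the observables $A$ in Eq.~\eqref{eq:A} are the two diagonal blocks of $O$. Hence $\|O_d\|_\infty\le CF$ and $\|\nabla_nH\|\le CF$. Strong convexity and Eq.~\eqref{eq:HL} now give
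\begin{equation}\label{eq:PL1}
\cL-\ell(0)\le\av{u\,\ell'(u)}-\tfrac\mu4F^2\le CFg-\tfrac\mu4F^2\le Cg^2-\tfrac\mu8F^2.
\end{equation}
Next, $M=\frac12\Tr[O(X_{n-1}\otimes I)]$, so $\|\nabla_nM\|=\frac12\|[X_{n-1}\otimes I,O]\|_F$. The operator $X_{n-1}(0)\otimes I$ has Frobenius norm $\xi$ and anticommutes with $O^\circ$. By Eq.~\eqref{eq:survive} and $\|O-O^\circ\|_\infty\le\frac15$, it follows that $\|\nabla_nM\|\ge\xi/2$. Since $\|R_n\|\le CF$, we get $\xi\le C(g+F)$. Combining this with Eq.~\eqref{eq:PL1}, there is a constant $C_1$, depending only on $\ell$, such that
\begin{equation}\label{eq:PL2}
E:=\cL-\ell(0)+\xi^2/C_1\le C_1g^2.
\end{equation}
Thus $\dot E\le-g^2\le-E/C_1$. As $\xi\le\zeta$, this gives $E(t)\le C\theta^2e^{-t/C_1}$.

By Eq.~\eqref{eq:basic}, $\frac\mu2F^2\le E+C\zeta F$. Therefore
\[
g\le C(F+\zeta)\le C\theta e^{-t/(2C_1)}+C\zeta.
\]
The last gate moves by at most $C\theta+C\zeta t_0$. For small $\theta$ it cannot reach distance $\theta_1$ from $U^\circ$, so the estimates hold on all of $[0,t_0]$. The loss is nonincreasing, so for large $L$ and all $t\ge t_0$,
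\begin{equation}\label{eq:deficit}
\Lambda(t):=\ell(0)-\cL(t)\ge\xi^2/C_1-Ce^{-L^2/C_1}\ge e^{-(2\gamma+\epsilon/2)L}.
\end{equation}
This proves (a).

\medskip\noindent\textbf{The bulk moves.}
Put $\delta_0=\min(\delta,\frac18)$ and $t_1=e^{(2\gamma+\epsilon)L}$, and suppose that (b) fails. On $[t_0,t_1]$ we then have $N_1\ge cL$ and $\|X_1\|_1\le\frac34$. By Eq.~\eqref{eq:R}, $\|R_1\|\le e^{-cL}D$. By Eq.~\eqref{eq:basic}, $aM\ge\Lambda>0$.

We claim that $\|\nabla_1M\|\ge M/\sqrt2$. Write the traceless part of the averaged observable after gate $1$ as $\alpha\,\vec e\cdot\vec\sigma$, with $\alpha>0$ and $|\vec e|=1$. It does not depend on $U_1$. Then $M=\alpha\varphi$, where
\[
\varphi=\tfrac14\Tr[PQ]\in(0,\tfrac34],\qquad P=(\vec e\cdot\vec\sigma)\otimes I,\qquad Q=U_1(\sigma_z\otimes I)U_1^\dagger.
\]
Since $P$ and $Q$ are traceless Hermitian involutions, the cosine--sine decomposition shows that $PQ$ has eigenvalues $e^{\pm i\phi_1},e^{\pm i\phi_2}$. So $\varphi=\frac12(\cos\phi_1+\cos\phi_2)$. Using $(1-\cos\phi_1)(1-\cos\phi_2)\ge0$, we find
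\[
\|\nabla_1\varphi\|^2=\tfrac1{16}\|[P,Q]\|_F^2=\tfrac12(\sin^2\phi_1+\sin^2\phi_2)\ge2\varphi(1-\varphi)\ge\tfrac12\varphi^2,
\]
which proves the claim.

Let $J(t)=\int_{t_0}^tM$. By Eq.~\eqref{eq:deficit}, $J\ge e^{\epsilon L/4}$ on $[t_1/2,t_1]$. Equation~\eqref{eq:Hdot} gives $H(t_0)\le1$, so integrating $\dot H=-4(D-aM)$ gives $\int_{t_0}^tD\le1+aJ$. Hence, on $[t_1/2,t_1]$,
\[
\int_{t_0}^t\|\nabla_1\cL\|\ge\frac{aJ}{\sqrt2}-e^{-cL}(1+aJ)\ge\frac{aJ}2.
\]
On the other hand, the Cauchy--Schwarz inequality and $\dot\Lambda\ge\|\nabla_1\cL\|^2$ give
\[
\Bigl(\int_{t_0}^t\|\nabla_1\cL\|\Bigr)^2\le t\,\Lambda(t)\le a\,t\,\dot J(t).
\]
So $\dot J/J^2\ge a/(4t)$. Integrating over $[t_1/2,t_1]$ yields $e^{-\epsilon L/4}\ge\frac a4\log2$, which is false for large $L$. This proves (b). \qed

\subsection{Proof of Theorem 3: Gradient Descent and Stochastic Gradient Descent}

We keep $m$, $\zeta$, $\delta_1$, $c_1$ and $\mathcal G$ from the proof of Theorem~\ref{thm:flow}. Let $h_0=1+\E H(0)$ and $h=2h_0/p$. Constants $C_h$ may depend on $h$, $\chi$ and $\ell$.

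On the compact set $\{H\le h\}$, the output $|f|$ is bounded away from $1$. There, $|r(u)|\le C_h|u|$, and every single-sample gradient of a gate has norm at most $C_h$. If $\eta_*$ is small, then $\eta_t\|G_{k,t}\|\le1$ on this set, and a step starting in it stays in $\{H\le h+1\}$. On the latter set the second derivatives of $H$ are bounded by $C_h$.

Fix a finite horizon $\bar t$ with $\sum_{t<\bar t}\eta_t\le t_*$. Our bounds will be uniform in $\bar t$. Outside $\mathcal G$ put $\tau=0$. On $\mathcal G$, let $\tau$ be the smaller of $\bar t$ and the first step at which one of the following occurs:
\begin{enumerate}
\item $H>h$;
\item more than $c_1L$ blocks are broken;
\item some gate $k\le m$ is farther than $\delta_1$ from its initial value.
\end{enumerate}
We write $\E_t$ for the expectation conditioned on the past at step $t$.

\medskip\noindent\textbf{The last gate.}
For $t<\tau$, Lemma~\ref{lem:grad} gives $\|\nabla_n\cL\|\le C_h(\zeta+F)$. So $\E_t\|G_{n,t}\|^2\le C_h(D_t+\zeta^2+1/B_t)$. Taylor's theorem, Eq.~\eqref{eq:HL} and the inequality in Eq.~\eqref{eq:Hdot} give, for small $\eta_*$,
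\[
\E_tH_{t+1}\le H_t-\eta_tD_t+C_h\bigl(\eta_t\zeta^2+\eta_t^2/B_t\bigr).
\]
The last terms sum to at most $1$ when $\eta_*$ is small and $L$ is large. Therefore
\begin{equation}\label{eq:sgdbudget}
\E\Bigl[H_\tau+\sum_{t<\tau}\eta_tD_t\Bigr]\le h_0,\qquad\E\sum_{t<\tau}\eta_t\zeta\sqrt{D_t}\le e^{-\epsilon L/4}\sqrt{h_0},
\end{equation}
where the second bound follows from the first by the Cauchy--Schwarz inequality. In particular, $\Pr(H_\tau>h)\le p/2$.

\medskip\noindent\textbf{The other gates.}
Write $G_{k,t}=\nabla_k\cL+\Xi_{k,t}$. The increment of $U_k$ is the martingale difference $-\eta_tU_k\Xi_{k,t}$ plus a term of norm at most
\[
\eta_t\|\nabla_k\cL\|+\tfrac12\eta_t^2\|G_{k,t}\|^2\le2\eta_t\|\nabla_k\cL\|+\eta_t^2\|\Xi_{k,t}\|^2.
\]
When $t<\tau$ and $N_k\ge1$, Eq.~\eqref{eq:R} gives $\E_t\|\Xi_{k,t}\|^2\le C_h4^{-N_k}D_t$, and Eq.~\eqref{eq:speed} bounds $\|\nabla_k\cL\|$. Let $\tau_k\le\tau$ be a stopping time before which $N_k\ge1$. Apply Doob's maximal inequality to the martingale and Markov's inequality to the remaining terms. For $0<\lambda\le1$,
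\begin{equation}\label{eq:doob}
\Pr\Bigl(\max_{t\le\tau_k}\|U_k(t)-U_k(0)\|_F\ge\lambda\Bigr)\le\frac{C_h}{\lambda^2}\,\E\sum_{t<\tau_k}\eta_t\bigl(2^{-N_k(t)}D_t+\zeta\sqrt{D_t}\bigr).
\end{equation}

First take $\lambda=\delta$. For a gate in a seeded block, let $\tau_k$ be the smaller of $\tau$ and the step at which its block breaks. For all other gates let $\tau_k=0$. As before, the sum of $2^{-N_k}$ over the gates in intact blocks is at most $C$. Summing Eq.~\eqref{eq:doob} over $k$ and using Eq.~\eqref{eq:sgdbudget}, the expected number of blocks broken by step $\tau$ is at most $C_h$ for large $L$. So the second stopping condition occurs with probability $O(1/L)$.

Next take $k\le m$ and $\tau_k=\tau$, so that $N_k\ge c_1L$. The expectation in Eq.~\eqref{eq:doob} is then at most $e^{-4cL}$ for some $c>0$. Choose $\lambda=e^{-cL}$ and apply a union bound over $k$. Except with exponentially small probability, all these gates stay within $e^{-cL}<\delta_1$ of their initial values through step $\tau$.

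Altogether, with probability at least $1-p/2-o(1)$, the event $\mathcal G$ holds, no stopping condition occurs through step $\bar t$, and (i) holds. Statements (ii) and (iii) then follow exactly as in the last paragraph of the proof of Theorem~\ref{thm:flow}. \qed

\end{document}
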